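\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Heterogeneous Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{federated learning} (FL), larger batches save communication rounds but make each round slower. Yang, Wang, and Huang quantified this tradeoff with a nonconvex convergence theorem for batch-weighted model averaging. We give a short, self-contained proof of that theorem, with its assumptions, learning-rate range, and constants unchanged. The idea is to regard any group of devices as one device with a pooled batch. A single one-step inequality then controls both the drift of each device and the update of the server, which were previously estimated separately. The same argument lowers the noise term by a factor of order $H/\log H$, where $H$ is the number of local steps. We also derive the associated closed-form batch-size rule without exchange arguments or derivatives. The rule solves the continuous relaxation of the latency problem, and an example shows that it need not solve the integer problem.
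\end{abstract}

\section{Introduction}

\emph{Federated learning} (FL) trains a shared model by alternating local \emph{stochastic gradient descent} (SGD) at the devices with averaging at a server~\cite{mcmahan}. In a wireless network, devices differ in processor speed and link quality, so it is natural to give them different batch sizes. Choosing these sizes requires a bound on the number of rounds needed for convergence. Yang, Wang, and Huang~\cite[Theorem~1]{yang} proved such a bound and built their latency-minimizing design on it. That theorem is the subject of this paper.

Convergence proofs for local SGD mostly follow one of two approaches. The first tracks the average of the local models at every local step and bounds their disagreement~\cite{stich,yu,wangjoshi}. This is brief when the stochastic gradients have bounded second moments~\cite{stich,yu}, which is not assumed in~\cite{yang}. Wang and Joshi~\cite{wangjoshi} remove that assumption and obtain a leading noise term independent of the number $H$ of local steps. However, they bound the gradient averaged over all local steps, whereas~\cite{yang} concerns only the models that the server forms. Discarding the other steps loses a factor $H$.

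The second approach treats a whole round as one inexact gradient step. It is often carried out with a small learning rate $\eta$. For an $L$-smooth loss, the bound for federated averaging in~\cite{scaffold} needs $\eta LH\le 1/12$, and the recent drift estimate in~\cite{morishita} assumes $\eta LH\le 1/4$. The theorem in~\cite{yang} allows $\eta LH$ up to at least $\sqrt3-1\approx0.73$. For large $H$ its conclusion already fails at $0.8$ (Remark~\ref{rem:rate}), so a proof can afford little loss in its constants.

The closest earlier argument is that of Zhou and Cong~\cite{zhoucong} for equal batch sizes. Its extension to unequal batches in~\cite{yang} is the simplest earlier proof of the full theorem that we know. It estimates the device drift, reorders the resulting triangular sum, and bounds its coefficients. It then estimates the server update by a second calculation, and carries the first local step as a separate term. We keep the outer frame of~\cite{zhoucong}: apply smoothness across a round, expand the inner product into squares, and use the negative squares to absorb the errors. We replace the intervening estimates by one recursion. Our contributions are the following.

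\begin{itemize}
\item \textbf{One estimate for the devices and the server:} For any group of devices, a normalized squared displacement obeys a one-step inequality that telescopes. A single device and the set of all devices are two instances. The convergence theorem then follows in one chain of inequalities, with no reordering of sums and no special treatment of the first step or of $H=1$.

\item \textbf{A smaller noise term:} The recursion produces harmonic numbers where the earlier proof produces step counts. It therefore gives a stronger bound over the same range of learning rates.

\item \textbf{A direct derivation of the batch-size rule:} The rule in~\cite[Theorem~2]{yang} follows by filling every device up to a common deadline and completing a square. We also state exactly in which sense it is optimal.
\end{itemize}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:conv} treats convergence, Section~\ref{sec:control} treats batch-size control, and Section~\ref{sec:end} concludes. The Appendix contains the complete proofs.

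\section{Models and Metrics}\label{sec:model}

We work with the system of~\cite{yang}, in which a server and $K$ devices minimize a loss $F:\mathbb{R}^D\to\mathbb{R}$ from a fixed initial model $\ow_0$.

\subsection{Learning Model}

At the start of round $n\ge0$, device $k$ receives the global model $\ow_n$ and a batch size $b_{k,n}\ge1$. The sizes may change between rounds, but their sum $B=\sum_k b_{k,n}$ is fixed. The device sets $\bw_{k,n}^{(0)}=\ow_n$ and computes
\begin{equation}\label{eq:local}
\bw_{k,n}^{(t+1)}=\bw_{k,n}^{(t)}-\eta\,\bg_{k,n}^{(t)},\qquad 0\le t<H,
\end{equation}
where $\eta>0$ and $\bg_{k,n}^{(t)}$ is the gradient at $\bw_{k,n}^{(t)}$ on a fresh mini-batch of size $b_{k,n}$. Given the past, the devices sample independently, as is also used in the proof in~\cite{yang}. The server then forms
\begin{equation}\label{eq:server}
\ow_{n+1}=\sum_{k=1}^K\frac{b_{k,n}}{B}\,\bw_{k,n}^{(H)}.
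\end{equation}

\subsection{Latency Model}

This model is needed only in Section~\ref{sec:control}. A sample costs $W$ operations, and device $k$ performs $f_k$ operations per second. Under slow fading, its upload takes a constant time $T_k^{\sf cmm}\ge0$. A round with batch sizes $b_1,\dots,b_K$ thus lasts
\begin{equation}\label{eq:tau}
\tau=\max_k\left(T_k^{\sf cmm}+\frac{HWb_k}{f_k}\right).
\end{equation}

\subsection{Performance Metrics}

Progress over $N$ rounds is measured at the server's models by
\begin{equation}
\mathcal{R}_{\sf con}=\frac1N\sum_{n=0}^{N-1}\E\|\nabla F(\ow_n)\|^2 .
\end{equation}
The \emph{end-to-end} (E2E) latency is the total duration of these rounds.

\section{Analysis of Convergence by Batch Pooling}\label{sec:conv}

This section lists the assumptions, gives the displacement estimate, and states the convergence theorem that follows from it.

\subsection{Preliminaries}

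The four assumptions are those of~\cite{yang}.

\begin{Assumption}[Smoothness]\label{as:smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz, where $L>0$.
\end{Assumption}

\begin{Assumption}[Lower Bound]\label{as:lower}
$F^*=\inf F$ is finite.
\end{Assumption}

\begin{Assumption}[Unbiasedness]\label{as:mean}
Given the past, $\bg_{k,n}^{(t)}$ has mean $\nabla F(\bw_{k,n}^{(t)})$.
\end{Assumption}

\begin{Assumption}[Variance]\label{as:var}
Given the past, $\bg_{k,n}^{(t)}$ has variance at most $\sigma^2/b_{k,n}$.
\end{Assumption}

The variance of a random vector means its expected squared distance from its mean. Integrating $\nabla F$ along a segment gives the usual descent inequality
\begin{equation}\label{eq:descent}
F(\bw+\mathbf{d})\le F(\bw)+\langle\nabla F(\bw),\mathbf{d}\rangle+\tfrac L2\|\mathbf{d}\|^2 .
\end{equation}
Since $\nabla F$ grows at most linearly, every iterate has a finite second moment, and all expectations below are finite.

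\subsection{Displacement of a Device Group}\label{sec:group}

Fix a round $n$ and condition on everything known at its start. Drop the index $n$ from local quantities, and put
\[
\bh_k^{(t)}=\nabla F(\bw_k^{(t)}),\qquad
G_k=b_k\sum_{t=0}^{H-1}\E\|\bh_k^{(t)}\|^2 .
\]
A nonempty group $S$ of devices has the pooled batch size and model
\[
b_S=\sum_{k\in S}b_k,\qquad
\bw_S^{(t)}=\sum_{k\in S}\frac{b_k}{b_S}\bw_k^{(t)} .
\]
Let $\ell_t=1+\frac12+\dots+\frac1t$, with $\ell_0=0$.

\begin{Lemma}[Pooled Displacement]\label{lem:pool}
For every nonempty group $S$ and $0\le t\le H$,
\begin{equation}\label{eq:pool}
b_S\,\E\|\bw_S^{(t)}-\ow_n\|^2\le\eta^2t\Big(\sum_{k\in S}G_k+\sigma^2\ell_t\Big).
\end{equation}
\end{Lemma}
\noindent\textit{Proof:} Given in Appendix~\ref{app:pool}.

The gradient term in \eqref{eq:pool} adds over devices, but the noise term appears once per group, whatever its size. Hence the $K$ separate devices incur it $K$ times, and the server incurs it once.

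Separating the noise from the mean before splitting a square is a familiar step in drift recursions, for example in~\cite{scaffold}. The splitting weight there depends on $H$, and the recursion must be unrolled. Here the weights are the numbers of samples processed. With this choice the recursion telescopes, and one use of the Cauchy--Schwarz inequality handles both steps and devices.

\subsection{Convergence Bound}

\begin{Theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{as:smooth}--\ref{as:var} hold, and suppose that
\begin{equation}\label{eq:rate}
\eta LH+\eta^2L^2\,\frac{H(H-1)}{2}\le1 .
\end{equation}
Then, for every $N\ge1$,
\begin{equation}\label{eq:main}
\mathcal{R}_{\sf con}\le\frac{\alpha}{N}+\frac{\beta'}{B}\le\frac{\alpha}{N}+\frac{\beta}{B},
\end{equation}
where $\alpha=2(F(\ow_0)-F^*)/(\eta H)$ and
\begin{align}
\beta'&=\eta L\sigma^2\Big(\ell_H+\frac{\eta LK}{H}\sum_{t=0}^{H-1}t\,\ell_t\Big),\label{eq:betap}\\
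\beta&=\eta L\sigma^2\Big(H+\frac{\eta LK(2H-1)(H-1)}{6}\Big).
\end{align}
\end{Theorem}
\noindent\textit{Proof:} Given in Appendix~\ref{app:conv}.

Condition \eqref{eq:rate} is equivalent to $\eta\le1/L$ when $H=1$, and to
\[
\eta\le\frac{-H+\sqrt{H(3H-2)}}{LH(H-1)}
\]
when $H>1$. The bound with $\beta$ is therefore exactly~\cite[Theorem~1]{yang}. Since $\ell_t\le1+\ln H$ for $t\le H$, the constant $\beta'$ is smaller by a factor of order $H/\log H$ for large $H$. Solving \eqref{eq:main} for $N$ gives the relation used for system design.

\begin{Corollary}[Sufficient Number of Rounds]\label{cor:rounds}
Under the hypotheses of Theorem~\ref{thm:conv}, if $\epsilon>\beta'/B$ and $N\ge\alpha/(\epsilon-\beta'/B)$, then $\mathcal{R}_{\sf con}\le\epsilon$. The same holds with $\beta$ in place of $\beta'$.
\end{Corollary}

\begin{Remark}[Learning-Rate Range]\label{rem:rate}
Take $F(w)=Lw^2/2$, $\sigma=0$, $\overline w_0\ne0$, and $\eta L\le1$, so that $\overline w_n=(1-\eta L)^{nH}\overline w_0$. Multiplying \eqref{eq:main} by $N$ and letting $N\to\infty$ shows that the bound requires $\eta LH\le1-(1-\eta L)^{2H}$. This fails at $\eta LH=0.8$ for large $H$, because $1-e^{-1.6}<0.8$. Thus, for large $H$, the range \eqref{eq:rate} cannot be enlarged by ten percent.
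\end{Remark}

\section{Batch-Size Control with Slow Fading}\label{sec:control}

We now turn to the design rule that~\cite{yang} draws from the convergence bound. Its derivation there uses pairwise exchanges of samples and then differentiates a piecewise objective. For related results, Perrone \emph{et al.}~\cite{perrone} obtain a rule of similar form for identical workers, and Imaizumi and Iiduka~\cite{imaizumi} optimize the batch size of single-machine SGD under a law like Corollary~\ref{cor:rounds}.

\subsection{Problem Formulation}

Let $\hat\alpha,\hat\beta>0$ be constants from Theorem~\ref{thm:conv}, or fitted values as in~\cite{yang}, and let $\epsilon>0$. Since the channels are constant, nothing is lost by repeating the fastest allocation in every round. With $\tau$ from \eqref{eq:tau}, the E2E latency problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{N,B,\{b_k\}}\quad&N\tau\\
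\text{s.t.}\quad&\hat\alpha/N+\hat\beta/B\le\epsilon,\quad \textstyle\sum_kb_k=B,\\
&N,b_1,\dots,b_K\in\mathbb{Z}^+ .
\end{aligned}
\end{equation}
Its \emph{continuous relaxation} allows real $N>0$ and real $b_k\ge1$.

\subsection{Closed-Form Solution}

The largest real batch size with which device $k$ meets a deadline $\tau$ is
\[
c_k(\tau)=\frac{f_k}{HW}\,(\tau-T_k^{\sf cmm}).
\]
The earliest feasible deadline is $\tau_{\sf 1b}=\max_k(T_k^{\sf cmm}+HW/f_k)$. Following~\cite{yang}, put $f_\Sigma=\sum_kf_k$, $\hat f_\Sigma=\sum_kf_kT_k^{\sf cmm}$, and
\begin{gather*}
\tilde B^{\sf th}=\sum_kc_k(\tau_{\sf 1b}),\qquad
B^{\sf th}=\sum_k\lceil c_k(\tau_{\sf 1b})\rceil,\\
B_\epsilon=\frac{\hat\beta}{\epsilon}\Bigg(1+\sqrt{1+\frac{\hat f_\Sigma\epsilon}{HW\hat\beta}}\Bigg).
\end{gather*}
Define also
\[
\tau_{\sf eq}(B)=\frac{HWB+\hat f_\Sigma}{f_\Sigma},\qquad
\tilde N(B)=\frac{\hat\alpha}{\epsilon-\hat\beta/B},
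\]
so that $\tau_{\sf eq}(B)$ is the solution of $\sum_kc_k(\tau)=B$. The surrogate latency of~\cite{yang} is $\tilde\psi(B)=\tilde N(B)\max\{\tau_{\sf 1b},\tau_{\sf eq}(B)\}$ for $B>\hat\beta/\epsilon$. We set it to $+\infty$ for smaller $B$.

\begin{Theorem}[Batch-Size Rule]\label{thm:control}
The continuous relaxation of \eqref{eq:problem} is solved by
\[
B=\max\{\tilde B^{\sf th},B_\epsilon\},\quad N=\tilde N(B),\quad b_k=c_k(\tau_{\sf eq}(B)).
\]
Among integers $B\ge B^{\sf th}$, the surrogate $\tilde\psi$ is minimized at
\begin{equation}\label{eq:Bstar}
B^*=\max\{B^{\sf th},\lfloor B_\epsilon\rceil\},
\end{equation}
where $\lfloor B_\epsilon\rceil$ is whichever of $\lfloor B_\epsilon\rfloor$ and $\lceil B_\epsilon\rceil$ gives the smaller $\tilde\psi$, with the floor chosen in a tie.
\end{Theorem}
\noindent\textit{Proof:} Given in Appendix~\ref{app:control}.

The rule in~\cite[Theorem~2]{yang} consists of \eqref{eq:Bstar} and the values $c_k(\tau_{\sf eq}(B^*))$ rounded to integers.

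\begin{Remark}[Integer Constraints]
That rule is stated in~\cite{yang} as a solution of \eqref{eq:problem} itself, although its proof optimizes the surrogate. The literal statement does not hold. Take $K=H=W=f_1=1$, $T_1^{\sf cmm}=3$, and $\hat\alpha=\hat\beta=\epsilon=1$. Then $B^*=3$, which needs two rounds of length $6$. The choice $B=2$ needs two rounds of length $5$. This is why Theorem~\ref{thm:control} is phrased for the relaxation and the surrogate.
\end{Remark}

\section{Conclusion}\label{sec:end}

Under batch-weighted averaging, the server's model obeys the same displacement bound as that of a single device. This reduces the convergence theorem of~\cite{yang} to one recursion and the standard descent argument, and it improves the noise term. The batch-size rule then needs only a common deadline and a completed square. We have not tried to optimize the remaining logarithmic dependence on $H$.

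\appendix

\subsection{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

All sums over $k$ range over $S$. Let $\bs_t=\sum_{i<t}\sum_kb_k\bg_k^{(i)}$, and put $\Phi_t=\E\|\bs_t\|^2/(tb_S)$ with $\Phi_0=0$. By \eqref{eq:local}, the left side of \eqref{eq:pool} equals $\eta^2t\,\Phi_t$.

Given the past, $\bs_{t+1}$ has mean $\bs_t+\sum_kb_k\bh_k^{(t)}$. By independence, its variance is at most $\sum_kb_k^2\sigma^2/b_k=b_S\sigma^2$. Hence
\begin{align*}
\Phi_{t+1}&\le\frac{\E\big\|\bs_t+\sum_kb_k\bh_k^{(t)}\big\|^2}{tb_S+\sum_kb_k}+\frac{\sigma^2}{t+1}\\
&\le\Phi_t+\sum_kb_k\E\|\bh_k^{(t)}\|^2+\frac{\sigma^2}{t+1}.
\end{align*}
The second line is the Cauchy--Schwarz inequality $\|\sum_j\mathbf{v}_j\|^2/\sum_jm_j\le\sum_j\|\mathbf{v}_j\|^2/m_j$ for positive $m_j$, with the term $\bs_0=\mathbf{0}$ omitted when $t=0$. Summing over the steps gives $\Phi_t\le\sum_kG_k+\sigma^2\ell_t$. \hfill$\blacksquare$

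\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Fix a round as in Section~\ref{sec:group}, and write $\bh=\nabla F(\ow_n)$ and $G=\sum_{k=1}^KG_k$. By \eqref{eq:local}, \eqref{eq:server}, and Assumption~\ref{as:mean}, the update $\mathbf{d}=\ow_{n+1}-\ow_n$ has mean $-\frac{\eta}{B}\sum_{t<H}\sum_kb_k\E\bh_k^{(t)}$. Expanding $\|\bh_k^{(t)}-\bh\|^2$ and using Assumption~\ref{as:smooth} gives
\[
-2\langle\bh,\bh_k^{(t)}\rangle\le-\|\bh\|^2-\|\bh_k^{(t)}\|^2+L^2\|\bw_k^{(t)}-\ow_n\|^2 .
\]
Insert these two facts into the expectation of \eqref{eq:descent}, multiplied by $2B/\eta$:
\begin{align*}
&BH\|\bh\|^2+\frac{2B}{\eta}\,\E\big[F(\ow_{n+1})-F(\ow_n)\big]\\
&\le-G+L^2\sum_{t<H}\sum_kb_k\E\|\bw_k^{(t)}-\ow_n\|^2+\frac{LB}{\eta}\E\|\mathbf{d}\|^2\\
&\overset{(a)}{\le}-G+\eta^2L^2\sum_{t<H}t\,(G+K\sigma^2\ell_t)+\eta LH(G+\sigma^2\ell_H)\\
&\overset{(b)}{\le}H\beta'.
\end{align*}
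Step $(a)$ is Lemma~\ref{lem:pool}, applied to each single device at step $t$ and to the group of all devices at step $H$. Step $(b)$ holds because \eqref{eq:rate} says exactly that the coefficient of $G\ge0$ is nonpositive.

Divide by $BH$, take total expectations, and average over $n=0,\dots,N-1$. The loss terms telescope and $F(\ow_N)\ge F^*$, so $\mathcal{R}_{\sf con}\le\alpha/N+\beta'/B$. Finally, $\ell_t\le t$ and $\sum_{t<H}t^2=H(H-1)(2H-1)/6$ give $\beta'\le\beta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}

Take a feasible point of the relaxation with round length $\tau$, and let $C=\sum_kc_k(\tau)$. Since $b_k\le c_k(\tau)$ and $\tau\ge\tau_{\sf 1b}$, we have $C\ge B>\hat\beta/\epsilon$ and $C\ge\tilde B^{\sf th}$. As $\tilde N$ is decreasing,
\[
N\tau\ge\tilde N(C)\,\tau_{\sf eq}(C)=\tilde\psi(C).
\]
Conversely, for any $C>\hat\beta/\epsilon$ with $C\ge\tilde B^{\sf th}$, the value $\tilde\psi(C)$ is attained by $B=C$, $N=\tilde N(C)$, and $b_k=c_k(\tau_{\sf eq}(C))\ge c_k(\tau_{\sf 1b})\ge1$.

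For such $C$, put $y=C-\hat\beta/\epsilon$ and $r=B_\epsilon-\hat\beta/\epsilon$. Then $r^2=\frac{\hat\beta}{\epsilon}\big(\frac{\hat\beta}{\epsilon}+\frac{\hat f_\Sigma}{HW}\big)$, and
\begin{align*}
\frac{\epsilon f_\Sigma}{\hat\alpha HW}\,\tilde\psi(C)
&=\frac1y\Big(y+\frac{\hat\beta}{\epsilon}\Big)\Big(y+\frac{\hat\beta}{\epsilon}+\frac{\hat f_\Sigma}{HW}\Big)\\
&=\Big(\sqrt y-\frac{r}{\sqrt y}\Big)^2+2B_\epsilon+\frac{\hat f_\Sigma}{HW}.
\end{align*}
The expression inside the square increases with $y$ and vanishes at $y=r$. So, on this range, $\tilde\psi$ decreases for $C\le B_\epsilon$ and increases for $C\ge B_\epsilon$. Minimizing over real $C\ge\tilde B^{\sf th}$ gives the first claim, and minimizing over integers $C\ge B^{\sf th}\ge\tilde B^{\sf th}$ gives the second. \hfill$\blacksquare$

\end{document}
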